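# Self-Certifying Transport Formulas for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Transportability theory predicts in an unseen domain by combining mechanisms taken from different sources, but it requires a causal diagram. Invariance methods require no diagram, but they only transfer quantities on which the sources agree. We show that mechanisms can be combined without a diagram, and that the sources themselves reveal whether the combination is correct. For any causal system with hidden variables, any finite-valued representation, and almost all strengths of the shifts, a product of powers of the source distributions that is aimed at the target equals the target distribution if and only if it sums to one. In particular, whether two shifts interact can be decided without observing them together. We give a version for continuous variables under unknown injective mixing, and a stability bound that does not depend on the size of the hidden system. We then determine, for discrete variables with hidden confounding, exactly when the diagram is dispensable. One graph-free rule computes every transportable score function, under every diagram, if and only if each source–target discrepancy set is a union of cross-source discrepancy sets.

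## 1 Introduction

Much of what we know about new circumstances is assembled from circumstances that were studied separately. Mill called the principle behind this the composition of causes [15]. He also noted that it sometimes fails, and that the result of a combination must then be found by trying it. This raises an earlier question: can we tell, before trying the combination, whether the principle applies?

Domain generalization poses the same question. Suppose labeled images are available from one hospital with an old scanner, from the same hospital with a new scanner, and from a second hospital with the old scanner. A classifier is needed for the second hospital with the new scanner. Two bodies of theory address such problems.

(a) *Transportability* starts from a selection diagram, which records the causal graph and the locations of the shifts. Complete algorithms then assemble the target quantity from different sources whenever this is possible [17, 5, 13].

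(b) *Invariance* dispenses with the diagram and looks for a representation $\mathbf R=\phi(\mathbf X)$ whose score function $\mathbb E[Y\mid \mathbf R]$ is the same in all sources [18, 1].

Jalaldoust and Bareinboim [10] connected the two. They proved that invariance is sound and complete for graph-free transportability under two assumptions, causal mechanistic stability (CMS) and r-faithfulness. They also exhibited a representation that is transportable without being invariant, and that their graph-free theory cannot reach. Its target score need not occur in any source, so there appears to be nothing to check it against.

We show that there is something to check. Our contributions are as follows.

- (Section 2) A product formula for the target is generically correct if and only if it sums to one (Thm. 1). The graph, the hidden variables and the locations of the shifts are all unknown, and no faithfulness condition is assumed. On hierarchical designs, this one number decides the graphical criterion for transporting the joint distribution, even for continuous variables under unknown mixing (Thm. 2). For finite representations the test is stable under sampling error (Thm. 3).
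- (Section 3) For discrete variables and arbitrary designs, we construct an optimal graph-free rule for score functions. We characterize the designs on which it is as powerful as knowing the diagram (Thm. 4).

**Preliminaries.** The observed variables are $\mathbf V=\mathbf X\cup\{Y\}$, with $Y$ binary. Domains carry descriptors, such as hospital and scanner. We write $[k]=\{1,\dots,k\}$.

**Definition 1 (Design)** *Descriptor $j\in[k]$ has a finite set of levels $\mathcal S_j$, and a domain is a vector $s\in\mathcal S=\prod_j\mathcal S_j$. For $J\subseteq[k]$, its restriction is $s_J\in\mathcal S_J$. A design consists of sources $s^1,\dots,s^T$ and a target $s^*$. Its discrepancy sets are*
$$D_{tt'}=\{j: s^t_j\ne s^{t'}_j\},\qquad t,t'\in\{*,1,\dots,T\}.\qquad\square$$

**Definition 2 (System and instance)** *A system is a finite directed acyclic graph on variables $\mathbf W\supseteq\mathbf V$ with standard Borel state spaces, together with the following for each $W\in\mathbf W$:*

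1. *a set $J_W\subseteq[k]$ of descriptors that may affect its mechanism;*
2. *a family of Markov kernels $K_W^{\theta_W}(dw\mid \mathbf{pa}_W)$ that is affine in $\theta_W$, where $\theta_W$ ranges over a nonempty open convex set $\Theta_W\subseteq\mathbb R^{d_W}$, $d_W\ge0$.*

*For $\theta\in\Theta=\prod_W\Theta_W$, the kernels define a distribution $P_\theta$. An instance $\vartheta$ chooses a version $\theta_{W,a}\in\Theta_W$ for each $W$ and each $a\in\mathcal S_{J_W}$. Domain $s$ uses the parameters $\vartheta[s]=(\theta_{W,s_{J_W}})_W$ and has distribution $P^s=P_{\vartheta[s]}$. We abbreviate $P^{s^t}$ to $P^t$.* □

The learner knows only the design and the source distributions of the observed variables. A selection diagram with a shared causal graph can be encoded by giving each variable its own descriptor, whose levels are the groups of domains sharing its mechanism.

"Almost every instance" refers to Lebesgue measure, as in Meek's theorem on faithfulness [14]. The perturbation this involves can be very limited. Given any structural causal models on a common graph, let the family for $W$ be the relative interior of the convex hull of its mechanisms across domains. Then the given models are a limit of instances, and stable mechanisms have $d_W=0$ and are not perturbed at all.

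A system is *semi-Markovian* if every hidden variable $U$ is parentless and has $J_U=\emptyset$. Its *c-components* are the classes of observed variables linked by chains of shared hidden parents. For $\mathbf C\subseteq\mathbf V$, put $J_{\mathbf C}=\bigcup_{V\in\mathbf C}J_V$.

## 2 Self-Certifying Formulas

We begin with the design of the introduction, which has sources $00,10,01$ and target $11$. A natural guess for the target is
$$\pi(r,y)=\frac{P^{10}(r,y)\,P^{01}(r,y)}{P^{00}(r,y)}.\tag{1}$$

**Example 1 (Two shifts)** Let the bits $X_1,X_2$ be independent given $Y$, with means $a_y,b_y$. The first descriptor changes $a_y$ to $a_y'$, and the second changes $b_y$ to $b_y'$.

For $\mathbf R=(X_1,X_2)$, Eq. 1 is exact. This representation is transportable, although its score generically differs in all four domains.

For $R=X_1+X_2$, Eq. 1 is wrong at $r=1$, and direct calculation gives
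$$\sum_{r,y}\pi(r,y)=1+\sum_y P(y)\,\frac{(a_y'-a_y)(b_y'-b_y)}{a_y+b_y-2a_yb_y}.$$
The sources expose the error, because the formula fails to sum to one.

For $R=X_1\oplus X_2$, the errors at $r=0$ and $r=1$ have opposite signs. They cancel at special parameter values, for instance $a_0=a_1=\frac12$. □

The last case shows the difficulty. Correctness means one equation for each cell, whereas normalization is a single equation, and a large hidden system might make the errors cancel at all parameter values. We will prove that this cannot happen.

**Definition 3 (Product formula)** *Let $\lambda\in\mathbb R^T$ satisfy $\sum_t\lambda_t=1$. Its marginal on $J\subseteq[k]$ is*
$$\lambda_J(a)=\sum_{t:\,s^t_J=a}\lambda_t,\qquad a\in\mathcal S_J .$$
*We say that $\lambda$ is aimed at the target if no $\lambda_{\{j\}}$ is the point mass at a level other than $s^*_j$. For disjoint events $E_1,\dots,E_m$ of positive probability with union $E_0$, define*
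$$\pi(r)=\prod_{t=1}^T P^t(E_r\mid E_0)^{\lambda_t},\qquad Z=\sum_{r=1}^m\pi(r).\qquad\square$$

Whether $\lambda$ is aimed at the target depends only on the design. In Eq. 1 we have $\lambda=(-1,1,1)$, the events are the values of $(\mathbf R,Y)$, and $E_0$ is the sure event. Other choices of $E_0$ restrict the formula to a stratum.

**Theorem 1 (Self-certification)** *Fix a system, events as in Def. 3, and weights $\lambda$ aimed at the target. Exactly one of the following holds.*

1. *For every instance, $\pi(r)=P^*(E_r\mid E_0)$ for all $r$.*
2. *For almost every instance, $Z\neq1$.*

*Thus, for almost every instance, the formula is correct if and only if $Z=1$. If $E_0$ is the sure event and case 2 holds, then the rescaled formula $\pi/Z$ is also incorrect for almost every instance.*

All proofs are in Appendix A. In words, the normalizing constant of a product formula decides whether the formula is true, and dividing by it does not repair a false formula for the joint distribution. When the test passes for $(\mathbf R,Y)$, the target score is $\pi(\mathbf r,1)/(\pi(\mathbf r,0)+\pi(\mathbf r,1))$.

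The features may be continuous, and they may be noisy or non-injective measurements of hidden causes. The representation may depend in any way on the graph and the mechanism families. The theorem also holds simultaneously for any countable collection of representations and weights.

The idea of the proof is that the probability of an event factors into polynomials that involve disjoint sets of mechanisms. An incorrect formula raises some factor to a negative or non-integer power. This creates a singularity outside the parameter space, and positivity prevents the other cells from cancelling it.

**Example 2 (Invariance as a special case)** Let a single descriptor name the domain, and let the target have a new name. Take two sources, $\lambda=(\frac12,\frac12)$, and $E_0=\{\mathbf R=\mathbf r\}$, split according to $Y$. Then
$$Z=\sum_y\sqrt{P^1(y\mid \mathbf r)P^2(y\mid \mathbf r)},$$
which equals one exactly when the two source scores agree. Theorem 1 says that the target score then agrees with them, for almost every instance. This is the soundness of invariance, obtained without assuming r-faithfulness. □

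Suppose now that descriptors are binary, and identify a domain with the set $A\subseteq[k]$ of descriptors at level 1. For a finite-valued representation, say that $A$ *interacts* if
$$\sum_{B\subseteq A}(-1)^{|A\setminus B|}\log P^B(\mathbf r,y)\neq0$$
for some cell of positive probability. This is the usual log-linear interaction, and its definition involves $P^A$.

**Corollary 1 (Interactions are visible in advance)** *For almost every instance and every $A$ with $|A|\ge2$, the set $A$ interacts if and only if*
$$\sum_{\mathbf r,y}\ \prod_{B\subsetneq A}P^B(\mathbf r,y)^{-(-1)^{|A\setminus B|}}\ne1 .$$
*In particular, $\{i,j\}$ interacts if and only if the likelihood ratios $P^{\{i\}}/P^\emptyset$ and $P^{\{j\}}/P^\emptyset$ of $(\mathbf R,Y)$ are correlated under $P^\emptyset$.*

Hence $k+1$ domains decide all $\binom k2$ pairwise interactions. A learner can also visit the sets $A$ in order of size and collect a new domain only when the test fails. It obtains the distribution of $(\mathbf R,Y)$ in all $2^k$ domains, while sampling only the baseline, the single shifts and the interacting sets.

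We next compare the test with the graphical method, allowing continuous variables.

**Definition 4 (Hierarchical design)** *The target is $[k]$, and the sources form a family $\mathcal K$ of subsets of $[k]$ that contains all singletons and is closed under taking subsets. The weight of $A\in\mathcal K$ is*
$$\lambda^A=\sum_{B\in\mathcal K,\ B\supseteq A}(-1)^{|B\setminus A|}.\qquad\square$$

These are the inclusion–exclusion weights of Kirkwood's superposition approximation [12]. They do not depend on the graph.

Call a semi-Markovian system *regular* if the following conditions hold.

- Each $W$ has a reference probability measure $\nu_W$. Its kernels have densities with respect to $\nu_W$ that are affine in $\theta_W$, and each density is bounded above and away from zero.
- Each $W$ has a binary function $b_W$ that is not $\nu_W$-almost surely constant. Its family contains every kernel whose density is a positive function of $b_W$ and the corresponding bits of its parents.

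The second condition ensures that each edge can be active. Put $\nu=\prod_{V\in\mathbf V}\nu_V$, and let $p^A$ be the density of $\mathbf V$ in domain $A$.

**Theorem 2 (One integral replaces the diagram)** *For a hierarchical design and almost every instance of a regular system, the following are equivalent.*

1. $\int\prod_{A\in\mathcal K}p^A(\mathbf v)^{\lambda^A}\,d\nu=1$.
2. *The product $\prod_{A\in\mathcal K}(p^A)^{\lambda^A}$ is the target density.*
3. *Every c-component $\mathbf C$ satisfies $J_{\mathbf C}\in\mathcal K$.*

Condition 3 says that each c-factor of the target is shared with some source. This is the condition under which the graphical algorithm transports $P^*(\mathbf v)$ [13].

Since the weights sum to one, the integral does not depend on the reference measure. It is also unchanged by any measurable injection of $\mathbf V$. It can therefore be computed from an unknown injective mixture of the causal variables, without recovering those variables. When it equals one, the target score of every measurable representation is determined.

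### Estimation

Samples determine $Z$ only approximately. The next result shows that approximate normalization is enough.

**Theorem 3 (Stability)** *Fix a design, integer weights $\lambda$ aimed at the target, and integers $m,n\ge1$. There are constants $c,N,d>0$ with the following property. Consider any system in which at most $n$ mechanisms have the form $(1-\theta)K+\theta K'$, for Markov kernels $K,K'$, and all others are fixed. Consider any partition of the sure event into at most $m$ cells. If the versions are drawn independently and uniformly from $[\frac14,\frac34]$, then for all $\varepsilon,\eta>0$,*
$$\Pr\big(|Z-1|\le\varepsilon\ \text{ and }\ \|\pi-P^*\|_1\ge\eta\big)\le c\,(\varepsilon/\eta^N)^{1/d}.$$
*Consequently, there is a test using $\mathrm{poly}(1/\eta,1/\delta)$ samples per source that accepts a correct formula with probability at least $1-\delta$. The probability that it accepts and the formula has error at least $\eta$ is at most $\delta$.*

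The constants do not depend on the graph, the number of hidden variables, the kernels or the choice of cells. No lower bound on the strength of any dependence is required.

## 3 Graph-Free Transportability

A score can be transportable when the joint distribution is not, and some designs admit no useful product formula. We now treat arbitrary designs and scores.

In this section, $\mathbf V$ takes values in a finite set $\Omega$, and all its distributions are positive. A *query* $q$ is a quotient of polynomials with rational coefficients in $(p(\mathbf v))_{\mathbf v\in\Omega}$, whose denominator vanishes at no positive distribution. Every score $p(Y=1\mid\phi(\mathbf X)=\mathbf r)$ is a query.

The benchmark is a learner who knows the diagram. Call a semi-Markovian system *standard* if:

- all its variables are finite;
- each mechanism ranges over all positive conditional probability tables;
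- the hidden variables have enough states for the set of families $(P^s(\mathbf v))_{s\in\mathcal S}$ to have the same dimension as with unrestricted hidden variables.

Finitely many hidden states always suffice [25]. Following [10, Def. 5], a query is *transportable given the diagram* at an instance if $q(P^*)$ is the same in all semi-Markovian models with that graph, those sets $J_V$, and those source distributions.

**Definition 5 (Graph-free rule)** *Fix a design, $\Omega$ and $q$. A rule is a Borel map that takes the source distributions on $\Omega$ and returns a number or abstains. It is sound if, for every system and almost every instance, it returns $q(P^*)$ or abstains. It solves a system if it returns $q(P^*)$ for almost every instance.* □

Our rule searches for pieces of the query, each of which is visibly unaffected by the descriptors separating some source from the target.

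**Definition 6 (Certificate)** *A certificate consists of rational functions $F_1,\dots,F_\ell$ of a distribution on $\Omega$, sources $t_1,\dots,t_\ell$, and a rational function $\Phi$. All coefficients are rational. The certificate passes if all expressions below are defined and:*

1. *for each $i$ and each $j\in D_{*t_i}$, there are sources $t,t'$ with $j\in D_{tt'}$ and $F_i(P^t)=F_i(P^{t'})$;*
2. $q(P^1)=\Phi(F_1(P^1),\dots,F_\ell(P^1))$.

*Its value is $\Phi(F_1(P^{t_1}),\dots,F_\ell(P^{t_\ell}))$. The certificate rule returns the value of the first passing certificate in a fixed enumeration, and abstains if none passes.* □

The rule does not use the division of $\Omega$ into variables. Its power is governed by the following property of the design.

**Definition 7 (Closed design)** *A design is closed if, for every source $t$, the set $D_{*t}$ is a union of discrepancy sets between pairs of sources.* □

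**Theorem 4 (When the diagram is dispensable)** *For every design and query:*

1. *The certificate rule is sound.*
2. *If any sound rule solves a standard system, then the certificate rule solves it.*
3. *If the design is closed, then for every standard system and almost every instance, the certificate rule answers exactly when the query is transportable given the diagram.*
4. *If the design is not closed and the query is a score, then there is a standard system in which the query is transportable at every instance, but which no sound rule solves.*

In words, whether a diagram can be dispensed with is a property of how the domains were chosen. It can be checked before any data are collected.

**Example 3 (Closing a design)** Take sources $10,01$ and target $11$. Each source shares one descriptor with the target, as in the fusion of two sources in [10, Example 8]. The source–target sets are $\{2\}$ and $\{1\}$, while the only nonempty cross-source set is $\{1,2\}$. The design is not closed, so a diagram is needed.

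Adding the source $00$ closes the design. This source shares no level with the target, yet it makes the diagram unnecessary.

More generally, every hierarchical design is closed. Any design can be closed by adding $k+1$ sources: a baseline, and one domain differing from it in each single descriptor. These sources need not share any level with the target. □

### 3.1 On Jalaldoust and Bareinboim [10]

Read at the level of descriptors, CMS requires each $D_{*t}$ to be *contained in* a union of cross-source discrepancy sets. Definition 7 requires it to *equal* such a union.

When the domain name is the only descriptor, the target is new, and there are at least two sources, both conditions hold. An invariant score is then its own certificate, with $F_1=q$. This is the situation described by their graphical–invariance duality. Theorem 4 extends that duality to scores assembled from several sources and identifies its exact limit.

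### 3.2 On Bravo-Hermsdorff et al. [3]

These authors study products of powers of source densities under a known factorization. They show that such a product identifies the target when its weights have the target's marginal on every factor. Our product formulas and marginals $\lambda_J$ follow theirs.

In their work, the factorization is postulated or learned separately. Theorem 1 shows that, for causal systems, one equation tests whether a suitable factorization exists. There is no need to find it.

### 3.3 On Xu et al. [23] and perturbation models

Xu et al. observe that density ratios multiply when two perturbations act on separate latent variables. They detect interactions by comparing this prediction with data from the double perturbation. Corollary 1 and Theorem 2 decide the validity of the product formula without those data.

Other guarantees for unseen combinations assume latent structure that makes extrapolation valid [24, 20], additive latent shifts [22], or an additive outcome [11]. Here validity is the output of a test.

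For two shifts with scalar parameters, $Z-1$ is a multiple of an off-diagonal entry of the Fisher information. A factorized likelihood has orthogonal parameters, but the converse fails in general, as the normal mean and variance show [6]. Theorem 1 supplies the converse for finite observations of causal systems.

### 3.4 On transportability from equivalence classes

Recent work replaces the diagram by a Markov equivalence class when transporting causal effects [16, 26]. We consider predictive queries with no target data, and take no graphical object as input. The completeness part of Theorem 4 rests on the nested Markov parameterization of Evans and Richardson [9] and the dimension theorem of Evans [8].

## 4 Conclusions

Product formulas for an unseen domain can be verified from the sources alone, since they are generically correct exactly when they are normalized. For general scores over discrete variables, the sources replace the diagram exactly on closed designs.

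The results have limits. Example 1 shows that exceptional instances exist, so $Z$ should be used to validate a representation rather than as a loss to optimize over a continuous class. Continuous-valued representations are covered only through Theorem 2. The exponents in Theorem 3 are not explicit, and we do not claim that the certificate search is efficient.

## A Proofs

We repeatedly use the fact that a nonzero real-analytic function on a connected open set vanishes only on a null set.

### A.1 Proof of Theorem 1

**Step 1: Factorization.** Put $p_r(\theta)=P_\theta(E_r)$ for $0\le r\le m$, so that $p_0=\sum_{r\ge1}p_r$. Each kernel occurs once in the joint distribution. Hence $p_r$ is a polynomial of degree at most one in each block $\theta_W$ (cf. [7]).

A nonnegative affine function on an open convex set is positive or identically zero. Applying this to one block at a time shows that $p_r>0$ throughout $\Theta$.

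Fix $\theta^\circ\in\Theta$ and factor over the reals:
$$p_r=c_r\prod_{f\in\mathcal F_r}f,\qquad f\text{ irreducible},\quad f(\theta^\circ)=1 .$$
Each factor is positive on the connected set $\Theta$. Degrees in a block add under multiplication, so the factors of one $p_r$ are distinct and involve disjoint sets of blocks. This is a standard property of multilinear polynomials [19].

Let $\mathcal F=\bigcup_{r=0}^m\mathcal F_r$. For $f\in\mathcal F$, let $J(f)$ be the union of $J_W$ over the blocks on which $f$ depends. The polynomial $f(\vartheta[s])$ depends on $s$ only through $a=s_{J(f)}$. Denote it by $f_a(\vartheta)$. It is irreducible, since it is $f$ with its variables renamed.

Distinct pairs $(f,a)$ give non-proportional polynomials. Indeed, if $f_a\propto g_b$, identifying all versions of each block gives $f=g$. Comparing the versions that occur then gives $a=b$.

For a positive function $g$ on $\Theta$, write $g^\lambda(\vartheta)=\prod_t g(\vartheta[s^t])^{\lambda_t}$. This operation is multiplicative and fixes constants, and
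$$f^\lambda=\prod_{a}f_a^{\,\lambda_{J(f)}(a)}.\tag{2}$$

Call $f$ *good* if $\lambda_{J(f)}$ is a point mass, and *bad* otherwise. If $f$ is good, its point mass must be at $s^*_{J(f)}$, because $\lambda$ is aimed at the target. Thus
$$f^\lambda(\vartheta)=f(\vartheta[s^*])\qquad\text{for good }f.\tag{3}$$
If $f$ is bad, the exponents in Eq. 2 sum to one without forming a point mass. So some exponent $e=\lambda_{J(f)}(a)$ lies outside $\{0,1,2,\dots\}$.

**Step 2: Isolating a singularity.** Fix a bad $f$, such an $a$, and a scalar coordinate $z$ of $\vartheta$ on which $f_a$ depends. Write $f_a=\alpha z+\beta$, where $\alpha\not\equiv0$ and $\alpha,\beta$ are free of $z$.

For any other pair $(g,b)$, write $g_b=\gamma z+\delta$ in the same way. Then $\alpha\delta-\beta\gamma\not\equiv0$. Otherwise $\alpha g_b=\gamma f_a$, and the irreducible $f_a$, which cannot divide $\alpha$, would divide $g_b$. This contradicts Step 1.

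Therefore, at almost every instance, $\alpha$ and all these determinants are nonzero. Choose such an instance and freeze all coordinates except $z$. On the resulting line, $f_a$ has the real root $z_0=-\beta/\alpha$, at which no other $g_b$ vanishes.

Each $g_b$ is now a real affine function of $z$, positive on the interval of instances. Its powers continue analytically from that interval to the upper half-plane. For $(g,b)\ne(f,a)$, they extend further to holomorphic functions without zeros on a disc around $z_0$. The continuation of $f_a^{\,e}$ has modulus $|\alpha|^e|z-z_0|^e$. Since $e$ is not a nonnegative integer, it has no holomorphic extension to that disc.

**Step 3: Bad factors are common to all cells.** Set $\sigma_0=-1$ and $\sigma_r=1$ for $r\ge1$. The equation $Z=1$ is equivalent to
$$H:=\sum_{r=0}^m\sigma_r\,p_r^\lambda=0 .$$
The function $H$ is real-analytic on the convex space of instances. If case 2 fails, then $H\equiv0$. Assume this, and let $f$ be bad. Write
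$$H=f^\lambda G_1+G_2,\qquad G_1=\sum_{r:\,f\in\mathcal F_r}\sigma_r(p_r/f)^\lambda,\qquad G_2=\sum_{r:\,f\notin\mathcal F_r}\sigma_r\,p_r^\lambda .$$

We claim that $G_1\equiv0$. If not, choose the instance in Step 2 so that also $G_1\ne0$. Each quotient $p_r/f$ is free of the blocks of $f$, so $G_1$ is a nonzero constant on the chosen line.

The identity $H=0$ continues to the upper half-plane. Near $z_0$, the function $G_2$ is holomorphic, and $f^\lambda$ is $f_a^{\,e}$ times a holomorphic function without zeros. Solving $H=0$ for $f_a^{\,e}$ extends it holomorphically to a disc around $z_0$. This contradicts Step 2 and proves the claim.

Now evaluate $G_1=0$ at an instance in which all versions of each mechanism coincide. There $g^\lambda=g$ for every $g$, since $\sum_t\lambda_t=1$. Multiplying by $f$ gives
$$\sum_{r:\,f\in\mathcal F_r}\sigma_r\,p_r=0 .$$
All $p_r$ are positive and $p_0=\sum_{r\ge1}p_r$. The only nonempty set of indices for which this signed sum vanishes is therefore $\{0,\dots,m\}$. Thus $f$ belongs to every $\mathcal F_r$.

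**Step 4: Conclusion.** By Step 3, all bad factors cancel from $p_r/p_0$. Eq. 3 gives
$$\pi(r)=(p_r/p_0)^\lambda(\vartheta)=(p_r/p_0)(\vartheta[s^*])=P^*(E_r\mid E_0)$$
at every instance. This is case 1. The cases are exclusive because case 1 implies $Z=1$.

If $E_0$ is sure, then $p_0=1$ has no factors. We record the consequence:
$$E_0\text{ sure and }Z\equiv1\quad\Longrightarrow\quad\text{every }f\in\mathcal F\text{ is good}.\tag{4}$$

Finally, let $E_0$ be sure and suppose that $\pi/Z$ is correct on a set of positive measure. By analyticity,
$$(p_r/p_{r'})^\lambda(\vartheta)=(p_r/p_{r'})(\vartheta[s^*])$$
identically, for all $r,r'\ge1$. Suppose a bad $f$ lies in $\mathcal F_r\setminus\mathcal F_{r'}$. Then $f_a$ has exponent $e$ on the left, and exponent $0$ or $1$ on the right. Step 2 rules this out. So a bad factor would divide every $p_r$, and hence their sum $1$. There are therefore no bad factors, and case 1 holds. □

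### A.2 Proof of Corollary 1

Take target $A$ and sources $B\subsetneq A$, with weights $-(-1)^{|A\setminus B|}$. The weights sum to one. Since $|A|\ge2$, for each $j\in A$ the sources containing $j$ have total weight one. Descriptors outside $A$ are at level 0 throughout. So the weights are aimed at the target.

The formula is correct exactly when $A$ does not interact, and Theorem 1 applies. For $A=\{i,j\}$, both likelihood ratios have mean one under $P^\emptyset$, so $Z-1$ is their covariance. □

### A.3 Proof of Theorem 2

For a function $h$ on subsets of $[k]$, put $\hat h(B)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}h(A)$. Then
$$\sum_{A\in\mathcal K}\lambda^Ah(A)=\sum_{B\in\mathcal K}\hat h(B).$$
If $h(A)$ depends only on $A\cap J$, then $\hat h(B)=0$ unless $B\subseteq J$. If also $J\in\mathcal K$, Möbius inversion gives
$$\sum_{A\in\mathcal K}\lambda^Ah(A)=\sum_{B\subseteq J}\hat h(B)=h(J)=h([k]).\tag{5}$$
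In particular, the weights sum to one and are aimed at the target.

**3 implies 2, and 2 implies 1.** Integrating out the hidden variables writes the density as a product of c-factors $Q_{\mathbf C}$ [21]. The factor $Q_{\mathbf C}$ depends on the domain only through $J_{\mathbf C}$. Applying Eq. 5 to each $\log Q_{\mathbf C}(\mathbf v)$ gives statement 2. Integrating gives statement 1.

**1 implies 3, almost everywhere.** The density of $\mathbf V$ is a polynomial in $\theta$ with bounded measurable coefficients. At each $\theta\in\Theta$ it is bounded away from zero. Hence the integrand extends to a uniformly bounded holomorphic function on a complex neighborhood of each instance, and the integral is real-analytic.

Suppose the integral equals one on a set of positive measure. Then it equals one everywhere. Restrict to instances whose densities all depend only on the bits $b_W$. The integral becomes the sum $Z$ for the binary system on the same graph, with arbitrary positive tables.

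Fix a cell $\mathbf v$ of this binary system, with probability polynomial $p_{\mathbf v}$. By Eq. 4, every irreducible factor $f$ of $p_{\mathbf v}$ is good. Some source therefore agrees with the target on $J(f)$, which means that $J(f)\in\mathcal K$.

It remains to show that the blocks of each c-component lie in a single factor. The polynomial $p_{\mathbf v}$ depends on the block of every observed variable. Let $U$ be a hidden parent of $V$. Make all other tables uniform, and let the table of $V$ depend only on $U$. Then $p_{\mathbf v}$ becomes a positive constant times
$$\alpha\beta+(1-\alpha)\gamma,$$
where $\alpha$ is a parameter of $U$ and $\beta,\gamma$ are parameters of $V$. This is not a function of $\alpha$ times a function of $(\beta,\gamma)$. So the blocks of $U$ and $V$ lie in the same irreducible factor.

Following chains of hidden parents gives $J_{\mathbf C}\subseteq J(f)$ for a single factor $f$. Hence $J_{\mathbf C}\in\mathcal K$. □

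### A.4 Proof of Theorem 3

We use two classical inequalities.

- *Łojasiewicz* [2, Cor. 2.6.7]. Let $u,v\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, with $v=0$ wherever $u=0$. Then $v^N\le c_1u$ for some $N,c_1>0$.
- *Brudnyi–Ganzburg* [4]. Let $Q\not\equiv0$ be a polynomial of degree at most $d$ on a convex body in $\mathbb R^M$. Under the uniform distribution, $\Pr(|Q|\le\varepsilon)\le4M(\varepsilon/\max|Q|)^{1/d}$.

Pad the system with irrelevant mechanisms so that exactly $n$ vary. There are finitely many choices for their sets $J_W$, so we may fix one.

The polynomials $p_1,\dots,p_m$ are determined by their values at the vertices of $[0,1]^n$. At each vertex these values form a probability vector. All such arrays form a compact polytope $\mathcal P$. Each array is realized by a system with $n$ independent coins and a fixed kernel from the coins to the cells. Theorem 1 therefore applies to every point of $\mathcal P$, after null cells are discarded.

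Let $\mu_r$ be the sum of the vertex values of $p_r$. On $[\frac14,\frac34]^n$,
$$4^{-n}\mu_r\le p_r\le\mu_r .\tag{6}$$
Since $\sum_t\lambda_t=1$, the function $p_r^\lambda$ is at most a constant times $\mu_r$. Define it to be zero when $\mu_r=0$. It is then jointly continuous and semialgebraic in the array and the instance. It follows that
$$u=\max_\vartheta|Z-1|,\qquad v=\max_\vartheta\|\pi-P^*\|_1$$
are continuous semialgebraic functions on $\mathcal P$, where the maxima are over the cube of instances. By Theorem 1, $u=0$ implies $v=0$. Hence $v^N\le c_1u$.

For a fixed array, put
$$Q_0=\prod_{r:\,\mu_r>0}\ \prod_{t:\,\lambda_t<0}\big(p_r(\vartheta[s^t])/\mu_r\big)^{-\lambda_t},\qquad Q=(Z-1)Q_0 .$$
By Eq. 6, $c_2\le Q_0\le1$ for a constant $c_2>0$. Moreover, $Q$ is a polynomial of degree at most a constant $d$.

If the event in the theorem is nonempty, then $v\ge\eta$, so $\max|Q|\ge c_2\eta^N/c_1$. On that event, $|Q|\le\varepsilon$. The Brudnyi–Ganzburg inequality gives the stated bound.

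For the sampling statement, Eq. 6 places each vector $(P^t(E_r))_t$ in the closed convex cone
$$\{x:\ 0\le x_t\le4^nx_{t'}\text{ for all }t,t'\}.$$
The map $x\mapsto\prod_tx_t^{\lambda_t}$ has bounded gradient there away from the origin, so it is Lipschitz on the cone. Project the empirical frequencies onto the cone and substitute them into this map. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2/\delta))$ samples per source estimate $Z$ within $\varepsilon/2$, with probability at least $1-\delta/2$.

Accept when the estimate is within $\varepsilon/2$ of one, and choose $\varepsilon=\eta^N(\delta/(2c))^d$. Both guarantees follow. □

### A.5 Proof of Theorem 4

**Soundness (part 1).** Fix a system, a certificate, and a choice of the source pairs in condition 1 of Def. 6. For a given system there are countably many such choices, so those that pass only on null sets can be ignored.

Suppose this one passes on a set of positive measure. Its equations are then identities of rational functions of $\vartheta$, and its denominators are not identically zero. In particular, it passes almost everywhere.

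Put $G_i(\theta)=F_i(P_\theta)$. For $j\in D_{*t_i}$, we have an identity
$$G_i(\vartheta[s^t])=G_i(\vartheta[s^{t'}])\qquad\text{with } j\in D_{tt'} .$$
If $j\in J_W$, the version of block $W$ on the left does not occur on the right. Thus $G_i$ is free of that block.

Consequently, $G_i$ depends only on blocks with $J_W\cap D_{*t_i}=\emptyset$. These blocks use the same version in source $t_i$ and in the target. So $F_i(P^{t_i})=F_i(P^*)$ almost everywhere. Condition 2 is an identity in $\theta$. Evaluating it at $\vartheta[s^*]$ shows that the value of the certificate is $q(P^*)$.

**Coordinates for standard systems.** We use two published results about graphs with hidden common causes and finite observed variables.

- *Evans and Richardson* [9, Secs. 4–5]. The intrinsic sets are the c-components of the subgraphs reached by repeatedly passing to a c-component or deleting a childless vertex. The head of an intrinsic set $\mathbf C$ consists of its members with no child in $\mathbf C$, and its tail is $\mathbf{Pa}(\mathbf C)$. Fix a reference value for each variable. There is one parameter for each $\mathbf C$, each tail value, and each head value avoiding the reference values. It is the conditional probability of the head given the tail in the kernel $P(\mathbf c\mid do(\mathbf{pa}(\mathbf C)\setminus\mathbf c))$. For positive distributions, each parameter is computed from the distribution by sums, products and quotients. Conversely, each cell probability is a signed sum of products of parameters with distinct heads. The number of parameters is the dimension of the nested Markov model.
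- *Evans* [8]. The model with unrestricted hidden state spaces is contained in the nested Markov model and has the same dimension.

Fix a standard system. List its parameters as $N=(N_1,\dots,N_L)$, and write $p=\Psi(N(p))$. The polynomial map $\Psi$ has integer coefficients and degree at most one in each coordinate. If $N_i$ belongs to the intrinsic set $\mathbf C$, put $J_i=J_{\mathbf C}$. Its interventional meaning shows that $N_i(P^s)$ depends only on $s_{J_i}$.

**Lemma 1** *The rational map sending $\vartheta$ to the array $\big(N_i(P^s)\big)_{i,\,s_{J_i}}$ is a submersion at almost every instance.*

*Proof.* Add the descriptors to the graph as independent observed roots $S_j$, with $S_j\to V$ when $j\in J_V$. The intrinsic sets of this graph are the old ones and the singletons $\{S_j\}$. The tail of an old set $\mathbf C$ gains the descriptors in $J_{\mathbf C}$. By the cited results, the model has dimension
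$$\sum_i|\mathcal S_{J_i}|+\sum_j(|\mathcal S_j|-1).$$
The second sum accounts for the distributions of the roots. So the families $(P^s)_s$ form a set of dimension $\sum_i|\mathcal S_{J_i}|$, which is the number of entries in the array.

The family is a polynomial function of the array, so the image of our map has full dimension. Its Jacobian therefore has full row rank somewhere, and hence almost everywhere. □

In particular, preimages of null sets are null, both for the array and for any selection of its entries.

Define the closure of $J\subseteq[k]$ by
$$\overline J=\{j:\ \text{any two sources that agree on }J\text{ agree at }j\}\ \supseteq J .$$
Call coordinate $i$ *covered* if some source agrees with the target on $J_i$. Call it *certifiable* if some source agrees with the target on $\overline{J_i}$. Put $h=q\circ\Psi$, a rational function on $\mathbb R^L$.

**Lemma 2** *If $h$ depends only on covered coordinates, then $q$ is transportable given the diagram almost everywhere. Otherwise it is transportable only on a null set.*

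*Proof.* The covered coordinates of $N(P^*)$ are determined by the sources. If $h$ depends only on them, write it as a quotient of polynomials in those coordinates. Its denominator is nonzero at almost every instance, and $q(P^*)$ is then determined.

Conversely, take an instance where $q$ is transportable and the map of Lemma 1 is a submersion. For uncovered $i$, the entry $(i,s^*_{J_i})$ is used by no source. It can be varied locally while all other entries, and hence all source distributions, stay fixed. Thus $\partial_ih(N(P^*))=0$. If this holds on a set of positive measure, Lemma 1 gives $\partial_ih\equiv0$. □

**Lemma 3** *If $h$ depends only on certifiable coordinates, then the certificate rule solves the system. Otherwise no sound rule solves it.*

*Proof.* In the first case, take the certifiable $N_i$ as the functions $F_i$, and take $\Phi=h$. Choose $t_i$ to agree with the target on $\overline{J_i}$. If $j\in D_{*t_i}$, then $j\notin\overline{J_i}$. So two sources agree on $J_i$ and differ at $j$, and $N_i$ has the same value in both. By Lemma 1, the required denominators are nonzero almost everywhere. The certificate passes almost everywhere, and part 1 shows that the rule solves the system.

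In the second case, we construct another system with the same source data. The coordinates of $\Psi$ sum to one on a set of positive measure, and hence identically. Choose $\theta^\circ\in\Theta$ and an open box $\mathcal B$ around $N(P_{\theta^\circ})$ on whose closure $\Psi$ is positive.

The new system has $L$ independent hidden coins. Coin $i$ has a bias in $(0,1)$ and descriptor set $\overline{J_i}$. The coins select a corner of $\mathcal B$, and a hidden $\Omega$-valued variable is drawn from $\Psi$ at that corner. The observed variables are its coordinates. Since $\Psi$ is affine in each coordinate, the observed distribution is $\Psi(x)$, where $x\in\mathcal B$ is the rescaled vector of biases.

Two sources agree on $J_i$ exactly when they agree on $\overline{J_i}$. So in both systems the source distributions are the same function of a list $\xi$, with one entry for each $i$ and each class of sources agreeing on $J_i$.

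In the original system, the instances with $N(P^s)\in\mathcal B$ for all $s$ form a nonempty open set. By Lemma 1, a rule that solves that system must answer on a set of lists $\xi$ of positive measure, with entries in the corresponding sides of $\mathcal B$.

Draw the biases of the new system independently and uniformly. The rule then answers with positive probability. Given $\xi$, the certifiable coordinates of the target are fixed, while its other coordinates are independent and uniform. For almost every $\xi$, the function $h$ is a nonconstant rational function of those other coordinates. Thus $q(P^*)$ has no atoms given $\xi$, and any answer is wrong with conditional probability one. The rule is not sound. □

**Part 2** follows from Lemma 3.

**Part 3.** Suppose the design is closed, and source $t$ covers coordinate $i$. For each $j\in D_{*t}$, there are sources $t',t''$ with $j\in D_{t't''}\subseteq D_{*t}$. They agree on $J_i$ and differ at $j$, so $j\notin\overline{J_i}$. Hence covered and certifiable coordinates coincide.

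By the proof of part 1, the certificate rule either solves a system or abstains almost everywhere. Lemmas 2 and 3 now give the claim.

**Part 4.** Suppose the design is not closed. Then there are a source $t$ and a descriptor $j\in D_{*t}$ such that no cross-source discrepancy set contains $j$ and lies within $D_{*t}$. With $J=[k]\setminus D_{*t}$, this says that $j\in\overline J$.

Consider two standard systems with no edges and with stable features. In the first, $J_Y=J$. In the second, $J_Y=J\cup\{j\}$. In both, every score equals $P(Y=1)$. In the first system, it is transported from source $t$ at every instance.

Both systems divide the sources into the same groups, since $j\in\overline J$. Under uniformly drawn versions, their source data therefore have the same distribution.

Any source that agrees with the target on $J$ agrees with source $t$ at $j$, and so differs from the target there. In the second system, $P^*(Y=1)$ is thus uniform and independent of all source distributions. A rule that solves the first system answers almost surely in the second, and is almost surely wrong. □

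## References

[1] M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] G. Bravo-Hermsdorff, D. S. Watson, J. Yu, J. Zeitler, and R. Silva. Intervention generalization: A view from factor graph models. In *NeurIPS*, 2023.

[4] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

[5] J. D. Correa and E. Bareinboim. From statistical transportability to estimating the effect of stochastic interventions. In *IJCAI*, 2019.

[6] D. R. Cox and N. Reid. Parameter orthogonality and approximate conditional inference. *Journal of the Royal Statistical Society B*, 49(1), 1987.

[7] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50(3), 2003.

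[8] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018.

[9] R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25(2), 2019.

[10] K. Jalaldoust and E. Bareinboim. Transportable representations for domain generalization. Technical Report R-99, Causal Artificial Intelligence Laboratory, Columbia University, 2024.

[11] A. Kekić, S. H. Garrido Mejia, and B. Schölkopf. Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945, 2025.

[12] J. G. Kirkwood. Statistical mechanics of fluid mixtures. *Journal of Chemical Physics*, 3, 1935.

[13] S. Lee, J. Correa, and E. Bareinboim. Generalized transportability: Synthesis of experiments from heterogeneous domains. In *AAAI*, 2020.

[14] C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

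[15] J. S. Mill. *A System of Logic*, Book III, Chapter VI. 1843.

[16] M. W. Park and S. Lee. Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066, 2026.

[17] J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. In *AAAI*, 2011.

[18] J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society B*, 78(5), 2016.

[19] A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. In *ICALP*, 2010.

[20] D. Soiffer, C. Squires, Y. Guan, J. Hartford, and P. Ravikumar. Catastrophic compositional generation: Why vanilla diffusion models fail to extrapolate. arXiv:2606.23920, 2026.

[21] J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

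[22] J. von Kügelgen, J. Ketterer, M. Vollenweider, M. Scholkemper, X. Shen, N. Meinshausen, and J. Peters. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522, 2025.

[23] Z. Xu, M. Jain, A. Denton, S. Whitfield, A. Didolkar, B. Earnshaw, and J. Hartford. Automated discovery of pairwise interactions from unstructured data. arXiv:2409.07594, 2024.

[24] Jiaqi Zhang, C. Squires, K. Greenewald, A. Srivastava, K. Shanmugam, and C. Uhler. Identifiability guarantees for causal disentanglement from soft interventions. arXiv:2307.06250, 2023.

[25] Junzhe Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. In *ICML*, 2022.

[26] Transporting causal effects across domains under Markov equivalence. arXiv:2612.07880, 2026.
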